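\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[dfn]{Algorithm}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Variance-reduced forward-backward-half forward splitting with random reshuffling: divergence and sharp step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how much of the convergence theory of the variance-reduced forward-backward-half forward algorithm survives when its $N$ components are sampled without replacement. For $N\ge3$, every step-size, and every inertial parameter and update probability in $(0,1)$, the reshuffled algorithm diverges almost surely on a linear monotone problem in the plane. We then consider strongly monotone problems with a common Lipschitz bound on the components and a condition number $\kappa$ above a constant multiple of $\sqrt N$. When the reference point is updated once per pass and the inertial parameter is $1-1/N$, we find the largest convergent constant step-size up to absolute constants. Apart from the cocoercive term and the logarithm of the accuracy, the cost is $\Theta(N^{1/3}\kappa^{4/3})$ if every component is monotone, and $\Theta\big(N\kappa/\ln(1+(N^2/\kappa)^{1/3})\big)$ if only the sum is. Independent sampling costs $O(\sqrt N\kappa)$ in both cases.
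\end{abstract}

\section{Introduction and preliminaries}

Let $\HH$ be a separable real Hilbert space. We study the problem
\begin{equation}\label{PROB}
\mbox{find } x\in\HH \ \mbox{ such that }\ 0\in(A+B+C)(x),\qquad B=\sum_{j=1}^NB_j,
\end{equation}
in which $A$ is maximally monotone, $B$ is monotone, the components $B_j$ are Lipschitz, and $C$ is $\beta$-cocoercive. Finite sum variational inequalities and saddle-point problems are of this form.

The forward-backward-half forward (FBHF) algorithm of Brice\~no-Arias and Davis \cite{FBHF}, which extends Tseng's method \cite{Tseng}, evaluates all components at every iteration. Qin, Zhang, Dong and Rassias \cite{Qin} combined it with the variance reduction of Alacaoglu and Malitsky \cite{AM}. With uniform sampling and $F_j=NB_j$, their algorithm VRFBHF reads
\begin{equation}\label{VR}
\left\{
\begin{aligned}
y^k&=J_{\gamma A}\big(\lambda x^k+(1-\lambda)w^k-\gamma(B+C)w^k\big),\\
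x^{k+1}&=y^k+\gamma(F_{\xi_k}w^k-F_{\xi_k}y^k),
\end{aligned}
\right.
\end{equation}
where $J_{\gamma A}=(\Id+\gamma A)^{-1}$, the indices $\xi_k$ are independent, and the reference point $w^k$ is replaced by $x^{k+1}$ with probability $p$. They proved weak almost sure convergence \cite[Theorem 2.1]{Qin}, and linear convergence when $B$ is $\mu$-strongly monotone \cite[Theorem 2.2]{Qin}. Suppose that each $F_j$ is $L$-Lipschitz and put $\kappa=L/\mu$. For $p=1-\lambda=1/N$, their step-size is
\begin{equation}\label{iid}
\gamma=\frac1N\min\Big\{\beta,\frac{\sqrt N}{2L}\Big\}.
\end{equation}
If $C=0$, halving the error then takes $O(N+\sqrt N\kappa)$ component evaluations, against $O(N\kappa)$ for FBHF. Lower bounds of the same type, for operators that are Lipschitz in mean and linear-span methods, are given in \cite{Han,Zhou}.

In practice, independent indices are often replaced by \emph{random reshuffling}: each pass visits all components in a new random order. See \cite{RR} for a recent account of known rates. For the extragradient method without variance reduction, reshuffling improves the rate on strongly monotone problems \cite{EVL}, but does not ensure convergence on monotone ones \cite{CYK}. It can also slow down stochastic gradient descent \cite{DeSa}. Variance reduction without replacement was analyzed for minimization in \cite{Shamir,MSR}. The closest work is that of Medyakov et al.\ \cite{Med}. For strongly monotone components, they obtained the cost $O(N\kappa^2)$ for a shuffled version of the extragradient method of \cite{AM}. This exceeds the deterministic cost, and leaves open whether the loss is due to the method or to its analysis.

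We show that neither theorem of \cite{Qin} extends to reshuffling, and we measure the loss.
\begin{itemize}
\item[(i)] For all $N\ge3$, $\lambda,p\in(0,1)$ and $\gamma>0$, reshuffled VRFBHF diverges almost surely on a linear problem in $\mathbb R^2$ with monotone components (Theorem \ref{plane}).
\item[(ii)] Let the reference point be updated once per pass, let $\lambda=1-1/N$, and let $\kappa$ exceed a constant multiple of $\sqrt N$. Put
\begin{equation}\label{chi}
\chi=(N^2/\kappa)^{1/3}.
\end{equation}
Up to absolute constants, the largest convergent step-size is \eqref{iid} with $\sqrt N$ replaced by $\chi$ if the components are monotone, and by $\ln(1+\chi)$ if, as in \cite{Qin}, only their sum is (Theorem \ref{main}).
\end{itemize}
For monotone components and $C=0$, the cost in (ii) is $N^{1/3}\kappa^{4/3}$. This improves on $N\kappa^2$ by the factor $(N\kappa)^{2/3}$, and on the deterministic cost when $\kappa\ll N^2$. For general components, the gain $\sqrt N$ of variance reduction shrinks to at most a logarithm. The example behind the logarithmic bound diverges for \emph{every} sequence of permutations.

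The upper bound uses the coupling of two permutations that differ by a transposition, an idea taken from \cite{NJN,SKM}. Iterates that store the samples already seen have been used for generalization lower bounds \cite{AKL,SSK}, and our nonlinear example uses such a memory.

Next, we fix notation and recall two known results. We follow \cite{BC} for monotone operators. Complex spaces are regarded as real Hilbert spaces, and $\ii$ is the imaginary unit. Unless stated otherwise, the constants in $O(\cdot)$ are absolute. With $e_j$ the standard basis of $\mathbb R^N$ and $\mathbf 1=\sum_je_j$, we put $f_j=e_j-\mathbf 1/N$. These vectors are the columns of an orthogonal projection, and
\begin{equation}\label{simplex}
\sum_{j=1}^Nf_j=0,\qquad f_j^\top f_l=-\frac1N\quad(j\ne l).
\end{equation}

\begin{dfn}
{\rm An operator $T:\HH\to\HH$ is $\mu$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. We allow $\mu=0$, which means monotone. It is $\beta$-cocoercive if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y$.}
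\end{dfn}

\begin{lem}[Kirszbraun--Valentine \cite{Val}]\label{Kir}
A Lipschitz map from a subset of $\HH$ into $\HH$ extends to $\HH$ with the same Lipschitz constant.
\end{lem}

\begin{lem}[Schoenberg \cite{Sch}]\label{Gauss}
For every finite set $H\subset\mathbb R^N$ there are unit vectors $\varphi(h)$, $h\in H$, in a Euclidean space $\mathcal K$ such that $\langle\varphi(h),\varphi(h')\rangle=e^{-\|h-h'\|^2}$. In particular,
\[
\rho\le\|\varphi(h)-\varphi(h')\|\le\sqrt2\,\rho,\qquad\mbox{where }\rho=\min\{1,\|h-h'\|\}.
\]
\end{lem}

Section 2 presents the reshuffled algorithm, a convergence theorem and three divergence theorems. Section 3 derives the step-size thresholds and compares the costs.

\section{Main Results}

We work under the following conditions, with $N\ge2$.

\begin{asm}\label{CON}
\begin{itemize}
\item[(i)] $A$ is maximally monotone.
\item[(ii)] Each $F_j=NB_j$ is $L$-Lipschitz, and $B$ is $\mu$-strongly monotone with $\mu\ge0$.
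\item[(iii)] $C$ is $\beta$-cocoercive.
\item[(iv)] Problem \eqref{PROB} has a solution $x^*$.
\end{itemize}
\end{asm}

These conditions imply those of \cite{Qin}, with the same $L$. Hence the theorems of \cite{Qin} for independent sampling apply to every example below.

\begin{alg}[Reshuffled VRFBHF]\label{ALG}
\leavevmode
\begin{enumerate}
\item \textbf{Input:} step-size $\gamma>0$ and $x^0=w^0$.
\item Let the passes $(\xi_{tN},\dots,\xi_{tN+N-1})$, $t=0,1,\dots$, be independent, uniformly distributed permutations of $\{1,\dots,N\}$.
\item For $k=0,1,\dots$, compute $y^k$ and $x^{k+1}$ by \eqref{VR}, with one of the following rules.

\textbf{Option I.} Here $\lambda,p\in(0,1)$. Set $w^{k+1}=x^{k+1}$ with probability $p$, using an independent coin, and $w^{k+1}=w^k$ otherwise.

\textbf{Option II.} Here $\lambda=1-1/N$. Set $w^{k+1}=x^{k+1}$ if $N$ divides $k+1$, and $w^{k+1}=w^k$ otherwise.
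\end{enumerate}
\end{alg}

\begin{rem}
Option I differs from VRFBHF only in the sampling. Option II is the per-pass counterpart of the choice $p=1-\lambda=1/N$. One of its passes uses at most $3N$ component evaluations and one evaluation of $C$. Our sharp thresholds concern Option II.
\end{rem}

\subsection{The almost sure divergence}

In this subsection, we show that no step-size makes Option I convergent on all monotone problems.

\begin{theorem}\label{plane}
Let $N\ge3$, $\lambda,p\in(0,1)$ and $\gamma,L>0$. There are $\mu_0>0$ and skew-symmetric $2\times2$ matrices $S_1,\dots,S_N$ with the following property. For every $\mu\in[0,\mu_0]$, the problem with $A=C=0$ and $F_j=\mu\Id+S_j$ satisfies Assumption \ref{CON} and has the unique solution $0$, and for every $x^0\neq0$ Option I gives
\[
\liminf_{k\to\infty}\frac1k\ln\|x^k\|>0\quad\mbox{almost surely}.
\]
\end{theorem}

\begin{proof}
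In this proof, constants may depend on $N,\lambda,p,\gamma$. Identify $\mathbb R^2$ with $\mathbb C$. For small $s,\omega>0$ and $0\le\mu\le\mu_0:=\omega^2$, let $F_j$ be multiplication by
\[
b+\ii sd_j/\gamma,\qquad b=\mu+\ii\omega,\qquad d=(2,-1,-1,0,\dots,0).
\]
Then $B=b\neq0$. Fix $\lambda_1\in(\lambda,1)$. We take $s$ and $\omega$ so small that $|F_j|\le L$ and $\lambda(1+2s+\gamma|b|)\le\lambda_1$.

By \eqref{VR}, $x^{k+1}-w^k=(1-\gamma F_{\xi_k})(\lambda(x^k-w^k)-\gamma bw^k)$. Let $n_k$ be the number of iterations since the last update of the reference point, iteration $k$ included. Induction gives
\begin{equation}\label{Uk}
x^{k+1}=(1-\gamma bU_k)w^k,\qquad U_k=\sum_{n=1}^{n_k}\lambda^{n-1}\prod_{l=k-n+1}^k(1-\gamma F_{\xi_l}).
\end{equation}
The $n$th term is $O(\lambda_1^n)$. Thus $U_k$ is uniformly bounded, and $U_k=U_k^0+O(\omega)$, where $U_k^0$ is the same expression with $b=0$. Let $\iota_k$ be the indicator of an update at iteration $k$, and put $X_k=\iota_k\im U_k^0$. For small $\omega$ we have $|x^{k+1}|\ge|w^k|/2$ and
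\begin{equation}\label{logw}
\ln|w^{k+1}|-\ln|w^k|=\gamma\omega X_k+O(\omega^2).
\end{equation}

We have $\E d_{\xi_l}=0$. For three distinct times in one pass, the product of the corresponding $d_{\xi_l}$ has mean $2/\binom N3$. For any other three distinct times the mean is zero, since one of them is alone in its pass. Expanding the product, we get
\[
\E\im\prod_{l=k-n+1}^k(1-\ii sd_{\xi_l})=\frac{2s^3T_{k,n}}{\binom N3}+O\big(s^5n^5(1+2s)^n\big),
\]
where $T_{k,n}$ counts the triples in $\{k-n+1,\dots,k\}$ that lie in one pass. The coins are independent of the indices, so
\[
\E X_k=\frac{2ps^3}{\binom N3}\sum_{n=1}^{k+1}\big(\lambda(1-p)\big)^{n-1}T_{k,n}+O(s^5).
\]
If $k$ ends a pass, then $T_{k,3}=1$. We can therefore fix $s$ so that the sum of $\E X_k$ over each pass is at least some $g>0$, which depends neither on the pass nor on $\omega$.

For $l>k+N$, delete from $U_l^0$ the terms with $n>l-k-N$. This changes $X_l$ by $O(\lambda_1^{l-k})$ and makes it independent of $X_k$. Hence the variance of $\sum_{k<m}X_k$ is $O(m)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\frac1m\sum_{k<m}(X_k-\E X_k)\to0$ almost surely along the squares. Since the $X_k$ are bounded, this holds along all $m$. Now \eqref{logw} yields
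\[
\liminf_{k\to\infty}\frac1k\ln|w^k|\ge\frac{\gamma\omega g}{N}-O(\omega^2)\quad\mbox{almost surely},
\]
which is positive for small $\omega$.
\end{proof}

The step-sizes in \cite{Qin} do not depend on $\mu$. So the cases $\mu=0$ and $\mu=\mu_0$ show that both theorems of \cite{Qin} fail under reshuffling.

\subsection{Linear convergence}

In this subsection, we show that Option II converges when the step-size is adapted to $\mu$.

\begin{theorem}\label{upper}
Let Assumption \ref{CON} hold with $\mu>0$. Put $K=e^{\gamma NL}$, or $K=1$ if every $B_j$ is monotone. Suppose that
\begin{equation}\label{cond}
\gamma\le\frac\beta N,\qquad \theta:=\gamma^2L^2NK\le\frac1{100}\min\big\{1,\sqrt{\gamma N\mu}\big\}.
\end{equation}
Then Option II satisfies
\[
\E\|x^{tN}-x^*\|^2\le\Big(1-\frac{\min\{1,\gamma N\mu\}}{16}\Big)^t\|x^0-x^*\|^2.
\]
\end{theorem}

\begin{proof}
The passes are independent, so it suffices to treat the first one. Write $w=x^0$ and
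\[
\Psi(j,y)=\langle F_jy-F_jw,y-x^*\rangle,\qquad
R_k=\Psi(\xi_k,y^k)-\frac1N\sum_{j=1}^N\Psi(j,y^k).
\]
We begin as in \cite{Qin}. Put $\bar x^k=\lambda x^k+(1-\lambda)w$. The monotonicity of $A$, the strong monotonicity of $B$ and the inequality $\langle Cw-Cx^*,y^k-x^*\rangle\ge-\frac1{4\beta}\|y^k-w\|^2$ give
\[
\langle\bar x^k-x^{k+1},y^k-x^*\rangle\ge\gamma\mu\|y^k-x^*\|^2-\frac{\gamma}{4\beta}\|y^k-w\|^2+\gamma R_k.
\]
Twice the left-hand side equals
\begin{align*}
&\lambda\big(\|x^k-x^*\|^2-\|x^k-y^k\|^2\big)+(1-\lambda)\big(\|w-x^*\|^2-\|w-y^k\|^2\big)\\
&\qquad-\|x^{k+1}-x^*\|^2+\|x^{k+1}-y^k\|^2.
\end{align*}
Since $\|x^{k+1}-y^k\|\le\gamma L\|y^k-w\|$, we obtain
\begin{equation}\label{one}
\begin{aligned}
\|x^{k+1}-x^*\|^2\le{}&\lambda\|x^k-x^*\|^2+(1-\lambda)\|w-x^*\|^2-2\gamma\mu\|y^k-x^*\|^2\\
&-\Big(\frac1N-\gamma^2L^2-\frac\gamma{2\beta}\Big)\|y^k-w\|^2-2\gamma R_k.
\end{aligned}
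\end{equation}
By \eqref{cond}, the last bracket is at least $0.49/N$.

Next, we bound the bias $\E R_k$. Define nonnegative numbers by
\[
d_k^2=\E\|y^k-w\|^2,\quad r_k^2=\E\|y^k-x^*\|^2,\quad
\Delta^2=\frac1N\sum_{k<N}d_k^2,\quad P^2=\frac1N\sum_{k<N}r_k^2.
\]
Let $y^{k,l}$ be the value of $y^k$ after the entries $\xi_k$ and $\xi_l$ of the permutation are exchanged. The exchange preserves the uniform distribution. Hence $y^{k,l}$ has the law of $y^k$, and $\E\Psi(\xi_l,y^k)=\E\Psi(\xi_k,y^{k,l})$. For $l\ge k$ we have $y^{k,l}=y^k$. Therefore
\begin{equation}\label{swap}
\E R_k=\frac1N\sum_{l<k}\E\big[\Psi(\xi_k,y^k)-\Psi(\xi_k,y^{k,l})\big].
\end{equation}

Let $l<k$. The two runs agree up to $y^l$, and their values of $x^{l+1}$ differ by at most $2\gamma L\|y^l-w\|$. At iterations $l+1,\dots,k-1$ they apply the same maps. Each of these maps is $(1+\gamma L)$-Lipschitz. If the components are monotone, it has the Lipschitz constant $\lambda\sqrt{1+\gamma^2L^2}\le1$. In both cases,
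\[
\|y^k-y^{k,l}\|\le2\gamma LK\|y^l-w\|.
\]
Moreover, $|\Psi(j,y)-\Psi(j,y')|\le L\|y-y'\|(\|y-x^*\|+\|y'-w\|)$. Using \eqref{swap} and the Cauchy--Schwarz inequality, we get
\[
|\E R_k|\le2\gamma L^2K\Delta(r_k+d_k).
\]

Take expectations in \eqref{one}, multiply by $\lambda^{N-1-k}\in[1/e,1]$ and sum over $k<N$. This gives
\[
\E\|x^N-x^*\|^2\le\|w-x^*\|^2-\frac16\Delta^2-\frac23\gamma N\mu P^2+4\theta\Delta(P+\Delta).
\]
By Young's inequality and \eqref{cond},
\[
4\theta\Delta(P+\Delta)\le\frac13\gamma N\mu P^2+\Big(\frac{12\theta^2}{\gamma N\mu}+4\theta\Big)\Delta^2\le\frac13\gamma N\mu P^2+\frac1{24}\Delta^2.
\]
The decrease is thus at least $\frac18\Delta^2+\frac13\gamma N\mu P^2$. The claim follows from $\|w-x^*\|^2\le2\Delta^2+2P^2$.
\end{proof}

\begin{rem}
With independent indices, $\E R_k=0$. Then \eqref{one} shows that the update rule of Option II converges linearly with the step-size \eqref{iid}. The losses proved below are therefore caused by the sampling alone.
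\end{rem}

\subsection{Sharpness for monotone components}

In this subsection, we show that the relation between $\theta$ and $\sqrt{\gamma N\mu}$ in \eqref{cond} is necessary. In the example, one coordinate rotates slowly, and the negative inner products in \eqref{simplex} tilt its motion outwards.

\begin{theorem}\label{mono}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\gamma,L>0$ and
\[
0\le\gamma N\mu\le c\min\{1,\gamma^2L^2N\}^2.
\]
Then there are a linear problem in $\mathbb R^{2N+2}$ satisfying Assumption \ref{CON}, with monotone components, $C=0$ and unique solution $0$, and a starting point, for which Option II gives $\|x^{tN}\|\to\infty$ almost surely.
\end{theorem}

\begin{proof}
Let $c_1>0$ be a small absolute constant and $c=c_1^4$. Put
\[
\vartheta=c_1\min\{1,\gamma^2L^2N\},\qquad\eps=c_1\vartheta,\qquad s=\sqrt{\vartheta/N},
\]
so that $\gamma N\mu\le\eps^2$. On $\HH=\mathbb C\times\mathbb C^N$ define
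\[
A(\zeta,z)=\frac{\ii}{\gamma N}(\eps\zeta,-z),\qquad
F_j(\zeta,z)=\mu(\zeta,z)+\frac s\gamma\big(-f_j^\top z,\ \zeta f_j\big).
\]
The operators $A$ and $F_j-\mu\Id$ are skew, $B=\mu\Id$, and $A+B$ is invertible. Since $s/\gamma\le\sqrt{c_1}L$ and $\mu\le cL$, Assumption \ref{CON} holds.

Consider one pass, indexed by $k=0,\dots,N-1$, from a point $w=(\zeta,z)$ of the cone
\[
\mathcal C=\{(\zeta,z):\ \zeta\ne0,\ \|z\|\le\eps|\zeta|\}.
\]
Denote its result by $(\zeta^+,z^+)$. The vectors $u^k=x^k-w$ satisfy $u^0=0$ and
\begin{equation}\label{urec}
y^k-w=J_{\gamma A}\big(\lambda u^k-\gamma(A+\mu\Id)w\big),\qquad u^{k+1}=(\Id-\gamma F_{\xi_k})(y^k-w).
\end{equation}
Here $\lambda\|\Id-\gamma F_j\|\le\lambda\sqrt{1+s^2}\le1$ and $\|\gamma(A+\mu\Id)\|\le2/N$. Hence $\|u^k\|=O(\|w\|)$, and replacing $\mu$ by $0$ changes $u^N$ by $O(\gamma N\mu\|w\|)=O(\eps^2|\zeta|)$. We compute with $\mu=0$ and add this error afterwards.

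Write $y^k-w=(v_k,V_k)$ and $g_k=f_{\xi_k}^\top V_k$. Set
\begin{gather*}
q_0=\frac\lambda{1+\ii\eps/N},\qquad q=\frac\lambda{1-\ii/N},\\
\alpha_k=\frac{-\ii\eps}{N+\ii\eps}\sum_{l=0}^kq_0^l,\qquad
\psi_k=\frac{\ii}{N-\ii}\sum_{l=0}^kq^l.
\end{gather*}
Then $|\alpha_k|\le\eps$ and $|\psi_k|\le1$. Solving \eqref{urec}, we find
\begin{align}
v_k&=\alpha_k\zeta+s\sum_{l<k}q_0^{k-l}g_l,\label{vk}\\
V_k&=\psi_kz-s\sum_{l<k}q^{k-l}v_lf_{\xi_l},\notag\\
\zeta^+&=(1+\alpha_{N-1})\zeta+s\sum_{k<N}q_0^{N-1-k}g_k,\label{zetaplus}\\
z^+&=(1+\psi_{N-1})z-s\sum_{k<N}q^{N-1-k}v_kf_{\xi_k}.\label{zplus}
\end{align}
The indices of a pass are distinct, so \eqref{simplex} gives
\begin{equation}\label{gk}
g_k=\psi_kf_{\xi_k}^\top z+\frac sN\sum_{l<k}q^{k-l}v_l.
\end{equation}

First, we show that $\mathcal C$ is invariant. Let $M=\max_k|v_k|$. Since $\sum_j|f_j^\top z|\le\sqrt N\|z\|$, \eqref{gk} yields $s\sum_k|g_k|\le\sqrt\vartheta\|z\|+\vartheta M/2$. By \eqref{vk} and \eqref{zetaplus}, both $M$ and $|\zeta^+-\zeta|$ are at most $4\eps|\zeta|$. Furthermore,
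\[
|1+\psi_{N-1}|=\Big|\frac{1-\ii q^N}{1-\ii}\Big|\le\frac{1+e^{-1}}{\sqrt2}<0.97,
\]
and the last term of \eqref{zplus} has norm at most $s\sqrt NM$. Restoring $\mu$, we have
\begin{equation}\label{cone}
|\zeta^+-\zeta|=O(\eps|\zeta|),\qquad\|z^+\|\le\big(0.97+4\sqrt\vartheta+O(\eps)\big)\eps|\zeta|.
\end{equation}
For small $c_1$ it follows that $(\zeta^+,z^+)\in\mathcal C$, whatever the permutation.

Next, we compute the drift. Since $\E f_{\xi_k}=0$, the first term of \eqref{gk} has mean zero. Also $q_0^l=\lambda^l+O(\eps)$ for $l\le N$. Thus \eqref{vk} gives
\[
\E v_l=-\ii\eps\zeta\big(1-\lambda^{l+1}+O(\vartheta)\big).
\]
Substituting this in \eqref{gk} and \eqref{zetaplus}, and restoring $\mu$, we obtain
\begin{equation}\label{drift}
\E\frac{\zeta^+-\zeta}\zeta=-\ii\eps\big(1-\lambda^N+\vartheta\Gamma\big)+O(\eps^2+\eps\vartheta^2),
\end{equation}
where
\[
\Gamma=\frac1{N^2}\sum_{0\le l<k<N}\lambda^{N-1-k}q^{k-l}(1-\lambda^{l+1}).
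\]
The argument of $q$ is $\arctan(1/N)$. In each term of $\Gamma$ we therefore have
\[
\lambda^{N-1-k}|q|^{k-l}\ge\frac14,\qquad\sin\arg q^{k-l}\ge\frac{k-l}{2N},\qquad1-\lambda^{l+1}\ge\frac{l+1}{3N}.
\]
As $\sum_{0\le l<k<N}(k-l)(l+1)=\binom{N+2}4\ge N^4/24$, we get $\im\Gamma\ge1/576$. By \eqref{cone} and \eqref{drift}, for small $c_1$,
\[
\E\ln\frac{|\zeta^+|}{|\zeta|}\ge\frac{\eps\vartheta}{576}-O(c_1\eps\vartheta)\ge\frac{\eps\vartheta}{1000}.
\]

Start from $(1,0)\in\mathcal C$, and let $\zeta_t$ be the first coordinate of $x^{tN}$. The increments of $\ln|\zeta_t|$ are bounded and have conditional means at least $\eps\vartheta/1000$. The strong law for bounded martingale differences gives $|\zeta_t|\to\infty$ almost surely.
\end{proof}

\subsection{Sharpness for general components}

In this subsection, we show that an exponential factor in Theorem \ref{upper} is needed when only the sum is monotone. During the first half of a pass, the iterate records which components have been used. During the second half, the unused components amplify this record and push the iterate outwards. The used components would cancel the push, but they are not drawn again.

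\begin{theorem}\label{gen}
There is an absolute constant $c>0$ with the following property. Let $\gamma,L,\mu>0$, let $\chi$ be given by \eqref{chi}, and suppose that
\[
\gamma L\le1,\qquad\gamma N\mu\le c,\qquad\gamma NL\ge c^{-1}\ln(2+\chi).
\]
Then there are a problem in $\ell^2$ satisfying Assumption \ref{CON}, with $A=C=0$ and $x^*=0$, and a starting point, for which Option II gives $\|x^{tN}\|\to\infty$ for every sequence of permutations.
\end{theorem}

\begin{proof}
We prescribe the values of the components along all possible trajectories, check the Lipschitz condition there, and then extend.

\emph{Step 1: parameters.} Let $c_1>0$ be a small absolute constant, and put
\[
\tau=\gamma NL,\qquad\eps=\sqrt{\gamma N\mu},\qquad\vartheta=\eps/c_1,\qquad s=c_1\gamma L.
\]
The constants in $O(\cdot)$ below do not depend on $c_1$, and $c$ is chosen after $c_1$. By taking $c$ small, we make $\vartheta$ as small, and $N\ge\tau$ as large, as needed. Since $sN=c_1\tau$, $N\vartheta=\sqrt{\tau\chi^3}/c_1$ and $\chi\le e^{c\tau}$, we may also assume that
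\begin{equation}\label{par}
1/N\le s\le1,\qquad e^{sN/20}\ge N\vartheta.
\end{equation}
Let $n=\lfloor(N-1)/2\rfloor$ and $\Lambda(r)=\max\{0,1-|2r-1|\}$. For $0\le k<N$ define
\[
a_k=\Lambda\Big(\frac kn\Big),\qquad\Sigma_k=s+\sum_{l<k}b_l,\qquad
b_k=\min\Big\{s\Sigma_k,\ \frac\vartheta N\Lambda\Big(\frac kn-1\Big)\Big\}.
\]
Then $a_k=0$ for $k\ge n$, $b_k=0$ for $k\le n$, and both vanish at $k=0$ and $k=N-1$. From $0\le b_k\le\vartheta/N$ and $s\ge1/N$ we get
\begin{equation}\label{slow}
s|a_{k+1}-a_k|+|b_{k+1}-b_k|=O(s/N).
\end{equation}
We claim that
\begin{equation}\label{gain}
\sum_{k<N}b_k\ge\vartheta/20.
\end{equation}
Let $n_1=\lceil N/10\rceil$. There are $2n_1$ consecutive indices, starting at some $k_0$, on which $\Lambda(k/n-1)\ge1/2$. Suppose that $s\Sigma_{k_0+n_1}<\vartheta/(2N)$. Then $b_k=s\Sigma_k$ on the first $n_1$ of them, and \eqref{par} gives
\[
s\Sigma_{k_0+n_1}\ge s^2(1+s)^{n_1}\ge N^{-2}e^{sN/20}\ge\vartheta/N,
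\]
a contradiction. So $b_k\ge\vartheta/(2N)$ on the last $n_1$ of them, which proves \eqref{gain}.

\emph{Step 2: trajectories.} Put $q=\lambda(1-\gamma\mu)$, so that $q^N\ge1/4$. The \emph{profile} of a permutation $(\pi_0,\dots,\pi_{N-1})$ is the vector $h\in[0,1]^N$ with $h_{\pi_k}=q^{N-k}a_k$. All profiles are rearrangements of one another. Their entries have a common mean $\bar h$, and $1/\bar h=O(1)$. Apply Lemma \ref{Gauss} to the set of profiles, and let
\[
\HH=\mathbb C\oplus\HH_0\oplus\HH_1\oplus\cdots,\qquad\HH_t=\mathbb R^N\oplus\mathcal K.
\]
Let $B$ be multiplication by $\mu+\ii\eps/(\gamma N)$ on $\mathbb C$ and by $\mu$ on each $\HH_t$. It is $\mu$-strongly monotone, and $\|B\|\le2\eps L/\tau\le L/2$. We seek components $F_j=B+D_j$ with $\sum_jD_j=0$.

Start from $x^0=(1,0,0,\dots)$ and fix any sequence of permutations. Let $\zeta_t$ be the first coordinate of $x^{tN}$, and let $h$ be the profile of pass $t$. For $m=tN+k$ with $0\le k<N$, we prescribe
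\begin{equation}\label{prescribe}
D_j(x^{tN})=0,\qquad\gamma D_j(y^m)=\eps|\zeta_t|\,E_j(t,k,h),
\end{equation}
where
\[
E_j(t,k,h)=-sa_kf_j+b_k\Big(\frac{h_j}{\bar h}-1\Big)\Big(\varphi(h)+\frac{\zeta_t}{|\zeta_t|}\Big).
\]
Here $f_j$ and $\varphi(h)$ are placed in $\HH_t$, and $\zeta_t/|\zeta_t|$ in $\mathbb C$. The vectors $E_j$ sum to zero over $j$. If $b_k>0$, then $h_{\xi_m}=0$. With the values \eqref{prescribe} and $w=x^{tN}$, iteration \eqref{VR} becomes
\begin{equation}\label{traj}
\begin{aligned}
y^m-w&=\lambda(x^m-w)-\gamma Bw,\\
x^{m+1}-w&=(\Id-\gamma B)(y^m-w)+\eps b_k\zeta_t+\eps|\zeta_t|\big(sa_kf_{\xi_m}+b_k\varphi(h)\big).
\end{aligned}
\end{equation}
We take \eqref{traj} as the definition of the trajectories. Step 3 shows that $\zeta_t\neq0$, and Step 4 shows that \eqref{prescribe} is consistent across trajectories.

\emph{Step 3: the first coordinate.} By \eqref{traj}, the first coordinate $Y_m$ of $y^m$ does not depend on the permutations. With $\nu=1-(\eps^2+\ii\eps)/N$, we have
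\[
Y_{tN+k}=(1+\eps r_k)\zeta_t,\qquad\zeta_{t+1}=(1+\eps\nu r_{N-1})\zeta_t,
\]
where $r_0=-(\ii+\eps)/N$ and $r_{k+1}=\lambda\nu r_k+\lambda b_k+r_0$. As $|\lambda\nu|\le1$, we get $r_k=O(1)$, and then
\begin{align*}
r_k&=-\ii(1-\lambda^{k+1})+\sum_{l<k}\lambda^{k-l}b_l+O(\eps),\\
r_{k+1}-r_k&=\frac{-\ii\lambda^{k+1}+O(\vartheta)}N.
\end{align*}
By \eqref{gain}, $\re(\nu r_{N-1})\ge\vartheta/60-O(\eps)\ge\vartheta/100$ for small $c_1$. Hence
\begin{equation}\label{grow}
|\zeta_{t+1}|\ge(1+\eps\vartheta/100)|\zeta_t|.
\end{equation}

The first coordinate also separates different times. Put $Y_{-1}=1$. We claim that, for all $m'>m\ge-1$,
\begin{equation}\label{clock}
\eps\max\{|Y_m|,|Y_{m'}|\}\min\Big\{1,\frac{m'-m}N\Big\}=O\big(|Y_{m'}-Y_m|\big).
\end{equation}
The formulas above show, both within a pass and from one pass to the next, that
\[
\log\frac{Y_{m+1}}{Y_m}=\frac\eps N\big(-\ii\sigma_m+O(\vartheta)\big)\quad\mbox{with }\sigma_m\in[1/3,1].
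\]
If $m'-m\le N/\eps$, the angle between $Y_m$ and $Y_{m'}$ lies between $\eps(m'-m)/(4N)$ and $2$, which gives \eqref{clock}. Otherwise, the interval from $m$ to $m'$ consists of at least $1/(2\eps)$ stretches of $N$ steps starting at nonnegative times, and at most $N$ other steps. Each stretch multiplies $Y$ by $\zeta_1/\zeta_0$. By \eqref{grow},
\[
\ln|Y_{m'}/Y_m|\ge\vartheta/400-O(\eps\vartheta)\ge\eps/500,
\]
and \eqref{clock} follows again.

\emph{Step 4: the Lipschitz condition.} We show that the values of $\gamma D_j$ prescribed at any two points, on the same or on different trajectories, differ by $O(s)$ times the distance between the points. By \eqref{slow},
\begin{align}
\|E_j(t,k,h)-E_j(t,k',h)\|&=O\big(s|k-k'|/N\big),\label{Etime}\\
\|E_j(t,k,h)\|&=O\big(s\min\{k,N-1-k\}/N\big).\label{Esize}
\end{align}
Note also that $|\zeta_t|\le2|Y_{tN+k}|$. At two reference points both values are zero. Three cases remain.

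(a) The points are $y^m$ and $\tilde y^{m'}$, and they belong to different passes. Then $\min\{k,N-1-k\}\le|m-m'|$ for the position $k$ of either point in its pass. By \eqref{Esize} and \eqref{clock}, both values have norm $O(s|Y_m-Y_{m'}|)$.

(b) The points are $y^m$ and $\tilde x^{t'N}$. Put $m'=t'N-1$. If $m=m'$, both values are zero. Otherwise, the value at $y^m$ has norm $O(s|Y_m-Y_{m'}|)$, as in (a). Since $|\zeta_{t'}-Y_{m'}|=O(\eps^2|Y_{m'}|/N)$, \eqref{clock} gives $|Y_m-Y_{m'}|\le2|Y_m-\zeta_{t'}|$.

(c) The points are $y=y^{tN+k}$ and $\tilde y=\tilde y^{tN+k'}$, with $k\le k'$ and profiles $h,h'$. Put $\rho=\min\{1,\|h-h'\|\}$. By \eqref{Etime}, Lemma \ref{Gauss} and $|h_j-h_j'|\le\rho$,
\[
\|E_j(t,k,h)-E_j(t,k',h')\|=O\big(s(k'-k)/N\big)+O(b_k\rho).
\]
The first term is controlled by \eqref{clock}. For the second, we may assume that $b_k>0$, so that $k>n$. The block $\HH_t$ is zero at the start of pass $t$. By \eqref{traj}, the component of $y$ in $\HH_t$ is therefore
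\[
\eps|\zeta_t|\Big(\lambda q^{k-1-N}s\,(h-\bar h\mathbf 1),\ \ \lambda\sum_{l<k}q^{k-1-l}b_l\,\varphi(h)\Big),
\]
and similarly for $\tilde y$. For both points, the two scalar coefficients in the bracket are at least $s$ and $\frac14\sum_{l<k}b_l$, respectively. If $\|v\|=\|v'\|$ and $\alpha,\alpha'\ge0$, then $\|\alpha v-\alpha'v'\|^2\ge\alpha\alpha'\|v-v'\|^2$. Applying this to each of the two components, we obtain
\[
\|y-\tilde y\|\ge\frac18\eps|\zeta_t|\,\Sigma_k\rho\ge\frac{\eps|\zeta_t|\,b_k\rho}{8s},
\]
which controls the second term.

\emph{Step 5: extension.} By Step 4, \eqref{prescribe} defines single-valued maps $D_j$ on the set of all points $y^m$ and $x^{tN}$ of all trajectories. Their Lipschitz constant is $O(s/\gamma)=O(c_1L)$, which is at most $L/4$ for small $c_1$. Extend them to $\HH$ by Lemma \ref{Kir}, and subtract from each extension the average of all $N$ extensions. This leaves the prescribed values unchanged, because they sum to zero. The resulting maps $D_j$ are $(L/2)$-Lipschitz and sum to zero everywhere. So $F_j=B+D_j$ satisfies Assumption \ref{CON}, Option II follows \eqref{traj}, and \eqref{grow} completes the proof.
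\end{proof}

\begin{rem}
Theorem \ref{gen} covers the cyclic order, a single initial shuffle, and permutations chosen with full knowledge of the problem. It applies to the step-size $\gamma=1/(2L\sqrt N)$ of \cite{Qin} whenever $N$ is large and $\kappa\ge\sqrt N/c$.
\end{rem}

\section{Step-size Thresholds and Comparison}

In this section, we combine the preceding results and compare Option II with FBHF and VRFBHF. Fix $N$ and $L,\mu,\beta>0$. Let $\mathcal P_{\rm g}$ be the class of problems that satisfy Assumption \ref{CON}, and let $\mathcal P_{\rm m}$ be the subclass with monotone components. Put
\[
\gamma_{\rm m}=\frac1N\min\Big\{\beta,\frac\chi L\Big\},\qquad
\gamma_{\rm g}=\frac1N\min\Big\{\beta,\frac{\ln(1+\chi)}L\Big\}.
\]

\begin{theorem}\label{main}
There is an absolute constant $c_*\ge1$ such that the following holds for Option II whenever $N\ge2$ and $\kappa\ge c_*\sqrt N$. Let $(\mathcal P,\bar\gamma)$ be $(\mathcal P_{\rm m},\gamma_{\rm m})$ or $(\mathcal P_{\rm g},\gamma_{\rm g})$.
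\begin{itemize}
\item[\rm(i)] If $\gamma\le\bar\gamma/22$, then for every problem in $\mathcal P$,
\[
\E\|x^{tN}-x^*\|^2\le(1-\gamma N\mu/16)^t\|x^0-x^*\|^2.
\]
\item[\rm(ii)] If $\gamma\ge c_*\bar\gamma$, then $\|x^{tN}-x^*\|\to\infty$ almost surely for some problem in $\mathcal P$ and some $x^0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\tau=\gamma NL$, so that $\gamma N\mu=\tau/\kappa$ and $\gamma^2L^2N=\tau^2/N$.

(i) We have $\tau\le\chi\le\sqrt N\le\kappa$. Hence $\gamma N\mu\le1$, and the second condition in \eqref{cond} reads $10^4\tau^3K^2\le\chi^3$. It holds if $22\tau K^{2/3}\le\chi$. For $K=1$ this follows from the hypothesis. For $K=e^\tau$ we use $22\tau e^{2\tau/3}\le e^{22\tau}-1\le\chi$. So Theorem \ref{upper} applies.

(ii) Suppose first that $\tau\ge8\sqrt N$. On $\mathbb C$, take $A=C=0$ and $F_j=b$ for all $j$, where $\re b=\mu$ and $|b|=L$. As in \eqref{Uk}, a pass multiplies the iterate by
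\[
1-\gamma b(1-\gamma b)\frac{1-q^N}{1-q},\qquad q=\lambda(1-\gamma b).
\]
Here $|1-\gamma b|^2\ge1+48/N$, so that $|q|^N\ge25/4$. Also $|1-q|\le2\gamma L$. The multiplier thus has modulus at least $21/8-1>1$.

Now let $\tau<8\sqrt N$. Then $\gamma N\mu\le8/c_*$, which is small when $c_*$ is large. If $\bar\gamma=\beta/N$, take $A=0$, $F_j=\mu\Id$ and $C=\Id/\beta$ on $\mathbb R$. A pass multiplies the iterate by
\begin{equation}\label{scalar}
1-\gamma\Big(\mu+\frac1\beta\Big)\sum_{l=1}^N\lambda^{l-1}(1-\gamma\mu)^l,
\end{equation}
which is at most $1-\gamma N/(6\beta)<-1$.

It remains to treat $\tau\ge c_*\chi$ for $\mathcal P_{\rm m}$, and $\tau\ge c_*\ln(1+\chi)$ for $\mathcal P_{\rm g}$. If $\tau\ge c_*\chi/2$, then
\[
\gamma N\mu=(\chi/\tau)^3(\gamma^2L^2N)^2\le(2/c_*)^3(\gamma^2L^2N)^2,
\]
and Theorem \ref{mono} applies. This settles $\mathcal P_{\rm m}$. It also settles $\mathcal P_{\rm g}$ when $\chi\le1$, since then $\ln(1+\chi)\ge\chi/2$. If $\chi>1$, we have $\tau\ge\frac12c_*\ln(2+\chi)$. Together with $\tau<8\sqrt N$, this forces $N\ge64$ and $\gamma L\le1$. So Theorem \ref{gen} applies.
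\end{proof}

\begin{cor}\label{cost}
Under the conditions of Theorem \ref{main}, let $0<\delta\le1/2$, and consider the constant step-sizes for which Option II converges in mean square on all of $\mathcal P$. For the best of them, the worst-case number of component evaluations needed to reach $\E\|x^{tN}-x^*\|^2\le\delta\|x^0-x^*\|^2$ is
\[
\Theta\Big(\frac1{\bar\gamma\mu}\ln\frac1\delta\Big).
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{main}(i) with $\gamma=\bar\gamma/22$. By part (ii) and its proof, a convergent step-size satisfies $\gamma<c_*\bar\gamma$ and $\gamma N\mu\le1/2$. Take $A=C=0$ and $F_j=\mu\Id$. The multiplier of a pass is \eqref{scalar} without the term $1/\beta$, so it is at least $1-\gamma N\mu$. Hence at least $\ln(1/\delta)/(4\gamma N\mu)$ passes are needed.
\end{proof}

The table lists the resulting costs for $C=0$ and $\kappa\ge c_*\sqrt N$, without the factor $\ln(1/\delta)$. A cocoercive term adds $N/(\beta\mu)$ to each entry.

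\begin{center}
\begin{tabular}{lcc}
\toprule
& monotone components & monotone sum\\
\midrule
FBHF & $O(N\kappa)$ & $O(N\kappa)$\\
VRFBHF \cite{Qin} & $O(\sqrt N\kappa)$ & $O(\sqrt N\kappa)$\\
Algorithm \ref{ALG}, Option II & $\Theta(N^{1/3}\kappa^{4/3})$ & $\Theta\big(N\kappa/\ln(1+\chi)\big)$\\
\bottomrule
\end{tabular}
\end{center}

For example, at $\kappa=N$ the cost $O(N^{3/2})$ of independent sampling becomes $\Theta(N^{5/3})$ with monotone components and $\Theta(N^2/\ln N)$ without them. For $\kappa\gg N^2$, Option II is slower in the worst case than deterministic FBHF.

\begin{thebibliography}{99}

\bibitem{AM} A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, COLT 2022, 778--816.

\bibitem{AKL} I. Amir, T. Koren, R. Livni, SGD generalizes better than GD (and regularization doesn't help), COLT 2021.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

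\bibitem{FBHF} L. M. Brice\~no-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, SIAM J. Optim. 28 (2018), 2839--2871.

\bibitem{CYK} J. Chae, C. Yun, D. Kim, Stochastic extragradient with flip-flop shuffling \& anchoring: provable improvements, arXiv:2501.00511.

\bibitem{DeSa} C. De Sa, Random reshuffling is not always better, NeurIPS 2020.

\bibitem{EVL} K. Emmanouilidis, R. Vidal, N. Loizou, Stochastic extragradient with random reshuffling: improved convergence for variational inequalities, arXiv:2403.07148.

\bibitem{Han} Y. Han, G. Xie, Z. Zhang, Lower complexity bounds of finite-sum optimization problems: the results and construction, J. Mach. Learn. Res. 25(2) (2024), 1--86.

\bibitem{MSR} G. Malinovsky, A. Sailanbayev, P. Richt\'arik, Random reshuffling with variance reduction: new analysis and better rates, UAI 2023.

\bibitem{Med} D. Medyakov, G. Molodtsov, G. Evseev, E. Petrov, A. Beznosikov, Shuffling heuristic in variational inequalities: establishing new convergence guarantees, arXiv:2509.04133.

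\bibitem{NJN} D. Nagaraj, P. Jain, P. Netrapalli, SGD without replacement: sharper rates for general smooth convex functions, ICML 2019.

\bibitem{Qin} L. Qin, Y. Zhang, Q.-L. Dong, M. Th. Rassias, Stochastic forward-backward-half forward splitting algorithm with variance reduction, arXiv:2312.00272.

\bibitem{RR} \emph{Random reshuffling: general analysis and improved rates}, arXiv:2612.42798.

\bibitem{SSK} M. Schliserman, U. Sherman, T. Koren, The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization, ALT 2025.

\bibitem{Sch} I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938), 522--536.

\bibitem{Shamir} O. Shamir, Without-replacement sampling for stochastic gradient methods, NeurIPS 2016.

\bibitem{SKM} U. Sherman, T. Koren, Y. Mansour, Optimal rates for random order online optimization, NeurIPS 2021.

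\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{Val} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83--93.

\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.

\end{thebibliography}

\end{document}
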